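# A Short Proof of Consistency for Penalized Spline Estimation under Shape Constraints

Claude

*Autonomous unpublished manuscript*

#### Abstract

Monotonicity and concavity can be built into a regression function by an integral transformation of a spline. Wu and Sickles (2013) estimate such a function by penalized least squares. We give a short proof of their consistency theorem under their assumptions: a correctly specified model with a fixed basis, iid data with finite error variance, a compact parameter space, identification, and a vanishing smoothing parameter. One integral identity and the variance of a sample mean replace the covering arguments and uniform laws of large numbers of the usual proofs. They also bound the mean squared error of the fitted values at every sample size. As a complement, we show by example that the covariance formulas stated by Wu and Sickles are incorrect. We give the correct limit at an interior point under smoothness and a nonsingular Hessian.

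Keywords: monotonicity, concavity, penalized splines, nonlinear least squares, consistency

JEL Classification numbers: C13, C14

## 1 Introduction

Theories of consumer and producer behavior often determine the shape of a relationship while leaving its functional form open (Matzkin, 1994). Ramsay (1998) obtained monotone estimates by integrating the exponential of an unrestricted function. Wu and Sickles (2013), henceforth WS, add a second integral to obtain concavity and model the unrestricted function by a penalized spline. Their basic large sample result, Theorem 1, says that this estimator is consistent when the model is correctly specified and identified on a compact parameter space and the smoothing parameter tends to zero.

The difficulty in that theorem is the cross term between the errors and the regression function. It must be small at the estimated parameter, which depends on the errors, so convergence at each fixed parameter is not enough. WS assert that the term vanishes, but they do not prove the uniformity that their argument needs.

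The literature offers several ways to supply it. Jennrich (1969) covers the parameter space by finitely many neighborhoods, Wu (1981) uses a strong law in a space of continuous functions, and van de Geer (1987) uses entropy conditions. Newey and McFadden (1994) give the textbook treatment through a uniform law of large numbers. The shortest complete argument known to us constructs a finite $\varepsilon$-net of regression functions and applies the law of large numbers at each point of the net. It bounds the approximation error by a further law of large numbers, and then lets $n\to\infty$ and $\varepsilon\to0$ in turn.

We show that none of these steps is needed here. The transformation that imposes the shape already expresses every regression function as a mixture of step functions with bounded weights. The cross term is therefore bounded by a single random variable that does not involve the parameter, and the mean of this variable is at most a constant over $\sqrt n$. There is no approximation step, and the only probabilistic tools are the variance of a sample mean and Markov's inequality.

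The ingredients are familiar, and we claim only their use to shorten this proof. Comparing the criterion at the estimate and at the truth is the usual basic inequality (van de Geer, 2000). Cumulative sums of residuals are standard in shape-restricted regression (Groeneboom et al., 2001), and our process $S_n$ is a marked empirical process as in Stute (1997). Integrating a pointwise variance bound is the classical way to estimate the Kantorovich distance between an empirical distribution and its limit (Bobkov and Ledoux, 2019). Recently, Wang (2026) controlled the noise in Lipschitz and convex regression with Gaussian errors by representing functions through integrals of their derivatives. Our argument is an elementary one-dimensional instance of that idea.

Section 2 sets up the model. Section 3 presents the consistency theorem, and Section 4 turns to the distributional statements of WS. Section 5 concludes. The proofs are in the appendix, where the proof of Theorem 1 can be read independently of the others.

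## 2 Model and Estimator

Let $\Phi:[0,1]\to\mathbb R^P$ be a fixed basis of continuous splines. Let $g:\mathbb R\to[0,\infty)$ be continuous, as are the choices $g(x)=x^2/2$ and $g(x)=\exp(x)$ of WS. For $\theta=(\beta_0,\beta_1,c)\in\Theta\subset\mathbb R^{P+2}$ and $x\in[0,1]$, define

$$
f(x;\theta)=\beta_0+\beta_1m(x;c),\qquad m(x;c)=\int_0^x\exp\Big(-\int_0^s g\big(c^T\Phi(t)\big)\,dt\Big)ds. \tag{1}
$$

For a smoothing parameter $\lambda\ge0$, the estimator $\hat\theta(\lambda)$ is any minimizer over $\Theta$ of

$$
Q_\lambda(\theta)=\frac1n\sum_{i=1}^n\{Y_i-f(X_i;\theta)\}^2+\lambda D(\theta). \tag{2}
$$

The penalty $D$ may be any nonnegative continuous function. WS use $D(\theta)=\int_0^1g(c^T\Phi(t))\,dt$.

As usual, minimizers are chosen measurably. This is possible because a criterion that is measurable in the data and continuous on a compact Euclidean parameter set has a measurable minimizer (Jennrich, 1969, Lemma 2).

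## 3 Large Sample Properties

We work in the fixed-knot framework of Yu and Ruppert (2002), which WS adopt. With $\theta^0\in\Theta$ the true parameter, put

$$
\Delta_n(\theta)=\frac1n\sum_{i=1}^n\{f(X_i;\theta)-f(X_i;\theta^0)\}^2,\qquad \Delta(\theta)=E\{f(X;\theta)-f(X;\theta^0)\}^2 .
$$

**Assumption 1.** The pairs $(X_i,Y_i)$ are iid with $X_i\in[0,1]$ and $Y_i=f(X_i;\theta^0)+e_i$, where $E(e_i\mid X_i)=0$ and $Ee_i^2=\sigma^2<\infty$.

**Assumption 2.** The set $\Theta$ is compact, and $f(x;\cdot)$ is continuous for each $x$.

**Assumption 3.** (a) $\sup_\Theta|\Delta_n-\Delta|\xrightarrow{p}0$. (b) The only minimizer of $\Delta$ on $\Theta$ is $\theta^0$.

These are Assumptions 1–3 of WS. The condition $E(e_i\mid X_i)=0$ spells out their description of $f$ as the conditional mean. Our 3(a) is the special case of theirs in which one of the two parameters is $\theta^0$. Let $B$ be the maximum of $\max(|\beta_0|,|\beta_1|)$ over $\Theta$.

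**Theorem 1.** *Let $\lambda_n\ge0$. Under Assumptions 1 and 2, a minimizer of $Q_{\lambda_n}$ exists, and every minimizer satisfies*

$$
E\,\Delta_n\big(\hat\theta(\lambda_n)\big)\le\frac{8B\sigma}{\sqrt n}+\lambda_nD(\theta^0). \tag{3}
$$

*If in addition Assumption 3 holds and $\lambda_n\to0$, then $\hat\theta(\lambda_n)\xrightarrow{p}\theta^0$.*

**Remark 1.** The existence and consistency assertions are Theorem 1 of WS. The bound (3) is a by-product. Its first term does not depend on the number or location of the knots, or on the size of $c$.

**Remark 2.** Assumption 3(a) holds automatically under Assumptions 1 and 2, by the same device. Let $h=\{f(\cdot;\theta)-f(\cdot;\theta^0)\}^2$. Since $|f|\le2B$ and $|\partial f/\partial x|\le B$, we have $|h'|\le16B^2$. If $F$ and $F_n$ are the true and empirical distribution functions of $X$, then

$$
\Delta_n(\theta)-\Delta(\theta)=\int_0^1h'(s)\{F(s)-F_n(s)\}\,ds .
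$$

As $E|F_n(s)-F(s)|\le1/(2\sqrt n)$, it follows that $E\sup_\Theta|\Delta_n-\Delta|\le8B^2/\sqrt n$.

## 4 Inferences

Theorems 2 and 3 of WS concern a fixed and a rapidly vanishing smoothing parameter, respectively. Their consistency assertions follow from the same inequality as Theorem 1. Their covariance formulas cannot be proved, because they fail in the example of Proposition 1 below.

We first record the correct limit. It is the familiar sandwich formula (White, 1981; Yu and Ruppert, 2002), and its derivation from consistency is standard. Fix $\lambda\ge0$.

**Assumption 4.** The function $\Delta+\lambda D$ has a unique minimizer $\theta(\lambda)$ on $\Theta$.

**Assumption 5.** The point $\theta(\lambda)$ is interior to $\Theta$, the functions $g$ and $D$ are twice continuously differentiable, and $A=\frac12\nabla^2(\Delta+\lambda D)(\theta(\lambda))$ is nonsingular.

Assumption 5 differs from its counterpart in WS. In particular, they do not state the nonsingularity condition. Define

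$$
j(x)=\nabla_\theta f(x;\theta(\lambda)),\qquad r=Y-f(X;\theta(\lambda)),\qquad \Sigma=\operatorname{Var}\{r\,j(X)\}.
$$

**Theorem 2.** *Suppose that Assumptions 1, 2, 3(a) and 4 hold.*

*(a) If $\lambda_n\to\lambda$, then $\hat\theta(\lambda_n)\xrightarrow{p}\theta(\lambda)$.*

*(b) If Assumption 5 also holds and $\lambda_n-\lambda=o(n^{-1/2})$, then for each $x\in[0,1]$,*

$$
\sqrt n\,\{f(x;\hat\theta(\lambda_n))-f(x;\theta(\lambda))\}\xrightarrow{d}\mathcal N(0,v_\lambda(x)),\qquad v_\lambda(x)=j(x)^TA^{-1}\Sigma A^{-1}j(x). \tag{4}
$$

To compare (4) with WS, let $W$ have rows $(1,m(X_i;c))$ and let $Z$ have rows $\partial m(X_i;c)/\partial c^T$. Evaluate everything at $\theta(\lambda)$ and put

$$
P_W=W(W^TW)^{-1}W^T,\qquad P_Z=\beta_1^2Z\big(\beta_1^2Z^TZ+n\lambda\nabla_c^2D\big)^{-1}Z^T .
$$

WS give the covariance of the fitted values as $V(\lambda)=\sigma^2(P_W+P_Z^2)$. The matrix in their Theorem 3 is $V(0)$. Their theorems attach this matrix to the fitted values multiplied by $\sqrt n$, while their confidence intervals attach it to the unscaled fitted values. The two readings require $V_{ii}(\lambda)$ or $nV_{ii}(\lambda)$, respectively, to approximate $v_\lambda(X_i)$. Both fail.

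**Proposition 1.** *Take $g=\exp$, the penalty of WS, and any basis $\Phi$. There is a model with $\Pr(X=0)>0$ and standard normal errors independent of $X$ such that, for all sufficiently small $\lambda\ge0$, Assumptions 1–5 hold and, at observations with $X_i=0$, the quantity $nV_{ii}(\lambda)$ converges in probability to a number strictly smaller than $v_\lambda(0)$.*

**Remark 3.** The reason is easiest to see at $\lambda=0$ with errors independent of $X$. Then $\Sigma=\sigma^2A$ and $A=E\,j(X)j(X)^T$, so (4) corresponds to $\sigma^2$ times the projection on the joint column space of $W$ and $Z$. This projection equals $P_W+P_Z$ only when the two column spaces are orthogonal.

## 5 Concluding Remarks

We have proved the consistency theorem of WS under its original assumptions, using the integral that defines the model to control the errors. The argument relies on a scalar regressor and uniformly bounded slopes, so it does not replace the general theory of nonlinear least squares. We have also corrected the limiting variance under Assumptions 4 and 5. The cross validation formula and the additive extension in WS are not treated here.

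## Appendix

**Proof of Theorem 1.** The criterion is continuous on a compact set, so it has a minimizer $\hat\theta$.

Set $u_\theta(s)=\beta_0$ on $[-1,0)$ and $u_\theta(s)=\beta_1\exp\{-\int_0^sg(c^T\Phi(t))\,dt\}$ on $[0,1]$. Since $g\ge0$, we have $|u_\theta|\le B$, and (1) reads

$$
f(x;\theta)=\int_{-1}^1u_\theta(s)\,1\{s<x\}\,ds .
$$

Let $S_n(s)=\frac1n\sum_ie_i1\{s<X_i\}$ and $R_n=\int_{-1}^1|S_n(s)|\,ds$. Then, for all $\theta$ at once,

$$
\Big|\frac1n\sum_{i=1}^ne_i\{f(X_i;\theta)-f(X_i;\theta^0)\}\Big|=\Big|\int_{-1}^1(u_\theta-u_{\theta^0})S_n\,ds\Big|\le2BR_n. \tag{A.1}
$$

Each $S_n(s)$ is an average of iid centered variables with variance at most $\sigma^2$. Hence $E|S_n(s)|\le\sigma/\sqrt n$ and $ER_n\le2\sigma/\sqrt n$.

Expanding the squares in $Q_{\lambda_n}(\hat\theta)\le Q_{\lambda_n}(\theta^0)$, and using (A.1) and $D\ge0$, gives

$$
\Delta_n(\hat\theta)\le4BR_n+\lambda_nD(\theta^0).
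$$

Taking expectations proves (3).

If $\lambda_n\to0$, Markov's inequality and Assumption 3(a) now give $\Delta(\hat\theta)\xrightarrow{p}0$. The function $\Delta$ is continuous by bounded convergence, and it is positive away from $\theta^0$ by Assumption 3(b). It is therefore bounded away from zero on each compact set $\{\theta\in\Theta:\|\theta-\theta^0\|\ge\varepsilon\}$, $\varepsilon>0$. Thus $\hat\theta\xrightarrow{p}\theta^0$. ∎

**Proof of Theorem 2.** Write $\hat\theta=\hat\theta(\lambda_n)$ and $\theta^*=\theta(\lambda)$.

(a) By (A.1), the function $Q_{\lambda_n}-\frac1n\sum_ie_i^2$ differs from $\Delta+\lambda D$ on $\Theta$ by at most

$$
\delta_n=4BR_n+\sup_\Theta|\Delta_n-\Delta|+|\lambda_n-\lambda|\max_\Theta D\xrightarrow{p}0 .
$$

Hence $(\Delta+\lambda D)(\hat\theta)\le(\Delta+\lambda D)(\theta^*)+2\delta_n$. Continuity, compactness and Assumption 4 give $\hat\theta\xrightarrow{p}\theta^*$, as in the last step of the preceding proof.

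(b) The first two $\theta$-derivatives of $f$ are jointly continuous in $(x,\theta)$. They are therefore bounded and uniformly continuous for $x\in[0,1]$ and $\theta$ in a closed ball about $\theta^*$, and we may differentiate under the expectation. The first order condition for $\theta^*$ is $E\{rj(X)\}=\frac\lambda2\nabla D(\theta^*)$. By the central limit theorem,

$$
-\frac{\sqrt n}2\nabla Q_{\lambda_n}(\theta^*)=\frac1{\sqrt n}\sum_{i=1}^n\big[r_ij(X_i)-E\{rj(X)\}\big]-\frac{\sqrt n(\lambda_n-\lambda)}2\nabla D(\theta^*)\xrightarrow{d}\mathcal N(0,\Sigma).
$$

The law of large numbers gives $\frac12\nabla^2Q_{\lambda_n}(\theta^*)\xrightarrow{p}A$. By uniform continuity, on the ball,

$$
\|\nabla^2Q_{\lambda_n}(\theta)-\nabla^2Q_{\lambda_n}(\theta^*)\|\le\omega(\|\theta-\theta^*\|)\Big(1+\frac1n\sum_{i=1}^n|Y_i|\Big),
$$

where $\omega$ is nonrandom and $\omega(t)\to0$ as $t\to0$. By part (a), the average $A_n$ of $\frac12\nabla^2Q_{\lambda_n}$ along the segment from $\theta^*$ to $\hat\theta$ thus converges in probability to $A$.

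With probability tending to one, $\hat\theta$ is interior, and then

$$
0=\tfrac12\nabla Q_{\lambda_n}(\hat\theta)=\tfrac12\nabla Q_{\lambda_n}(\theta^*)+A_n(\hat\theta-\theta^*).
$$

It follows that $\sqrt n(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N(0,A^{-1}\Sigma A^{-1})$. The delta method yields (4). ∎

**Proof of Proposition 1.** Let $K=P+2\ge3$, and take $\theta^0$ with $\beta_0=0$, $\beta_1=1$ and $c=0$. The gradient of $f$ at $\theta^0$ is

$$
j_0(x)=\Big(1,\;1-e^{-x},\;-\int_0^xe^{-s}\int_0^s\Phi(t)^T\,dt\,ds\Big)^T .
$$

Its components are linearly independent functions. Indeed, suppose that $(a,b,\gamma^T)j_0\equiv0$. Setting $x=0$ gives $a=0$. Differentiating gives $b=\int_0^x\gamma^T\Phi(t)\,dt$ for all $x$, so $b=0$ and $\gamma=0$.

Since $j_0(0)\ne0$, we can choose points $x_1=0,x_2,\dots,x_K$ such that the matrix $J$ with rows $j_0(x_k)^T$ is invertible. Let $X$ be uniform on these points, with independent standard normal errors. Then $\nabla^2\Delta(\theta^0)=2J^TJ/K$ is positive definite. Let $\Theta$ be a closed ball about $\theta^0$ on which $\beta_1>0$ and $\nabla^2\Delta$ remains positive definite.

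The penalty is convex, so $\Delta+\lambda D$ has a positive definite Hessian on $\Theta$ and a unique minimizer $\theta(\lambda)$. From $\Delta(\theta(\lambda))\le\lambda D(\theta^0)$ we get $\theta(\lambda)\to\theta^0$ as $\lambda\to0$. Together with Remark 2, this verifies Assumptions 1–5 for small $\lambda$. Moreover, $W^TW/n$ and $Z^TZ/n$ converge uniformly near $\theta^0$ to nonsingular limits. The entries of $nP_W$ and $nP_Z$ therefore converge uniformly there, so the convergence condition in WS's own Assumption 5 holds too.

At $\lambda=0$, invertibility of $J$ gives

$$
v_0(0)=j_0(0)^T(J^TJ/K)^{-1}j_0(0)=K .
$$

If $X_i=0$, the $i$th row of $Z$ vanishes. Hence

$$
nV_{ii}(\lambda)=n(P_W)_{ii}\xrightarrow{p}K\ell(\lambda),
$$

where $\ell(\lambda)$ is the first diagonal entry of the orthogonal projection of $\mathbb R^K$ on the span of $(1,\dots,1)^T$ and $(m(x_k;c(\lambda)))_{k\le K}$.

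This span does not contain $(1,0,\dots,0)^T$. Indeed, $m$ is strictly increasing, so a nonzero function $a+bm$ cannot vanish at both $x_2$ and $x_3$. Thus $K\ell(0)<K=v_0(0)$. Both $\ell(\lambda)$ and $v_\lambda(0)$ are continuous at $\lambda=0$, so the strict inequality holds for all sufficiently small $\lambda$. ∎
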